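\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[1]
\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{enumrm}{\begin{enumerate}\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}}{\end{enumerate}}

\begin{document}

\title{A phase transition for ergodic control problems with delay and their discretisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study average cost control of the drift of a uniformly elliptic stochastic delay equation with bounded H\"older data and a drift pointing inwards at infinity. Let $r$ be the delay length, $\sigma_0$ the ellipticity constant, and $L$ the $\frac12$-H\"older constant of the diffusion coefficient at small distances in the supremum norm. If $rL^4/\sigma_0^2$ is below a positive constant depending only on the dimension, then the minimal average costs do not depend on the initial segment, they are the limit of the minimal costs of locally consistent Markov chains, and the uncontrolled equation is exponentially ergodic in the weak sense. Above a second, finite constant all three statements can fail. The counterexample is a scalar autonomous equation with unique strong solutions and two stationary laws of full support.
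\end{abstract}

\section{Introduction}

The Markov chain method replaces a control problem in continuous time by a problem on a grid. On a bounded time interval one expects this to work whenever the dynamics are well posed. For long-run average costs more is needed. The grid discards the fine structure of the state, and the system must eventually forget what has been discarded. An elliptic diffusion does so, because its transition probabilities have densities. The question of this paper is when an elliptic system with delay does so.

For systems without delay the method is presented in \citet{kd}. \citet{fr} prove convergence of the minimal costs on a bounded horizon when the drift is controlled and both coefficients are Lipschitz functionals of the past. Error bounds for a time discretisation are given by \citet{fn}, and \citet{kushner} treats average costs by methods resting on ergodicity in total variation. That kind of ergodicity is in general lost once the diffusion coefficient contains a delay, since the initial segment may then be recoverable from any later segment \citep{scheutzow}.

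Even without control, therefore, uniqueness of the stationary law is a delicate matter. \citet[Section~5.5]{rrg} give an elliptic but discontinuous diffusion coefficient for which it fails. They conclude that some regularity is necessary, and ask whether uniqueness already breaks down for large Lipschitz constants. For dissipative equations driven by a Wiener process, \citet{hms} show that it does not. The best result we know is that of \citet{ks}, who obtain weak well-posedness and unique ergodicity for every H\"older exponent greater than $\frac12$. In the same range \citet{ht} derive error bounds for the Euler scheme.

We show that a breakdown for large constants does occur, and that it occurs at the exponent $\frac12$. Assume that the data are bounded and H\"older continuous, that the drift points inwards at infinity, and that only the drift is controlled. Let $r$ be the delay length, $\sigma_0$ the ellipticity constant and $L$ the $\frac12$-H\"older constant of the diffusion coefficient at small distances. The decisive quantity is
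\[
\kappa:=\;rL^4/\sigma_0^2 .
\]
If $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on the dimension, then the minimal average costs are constant and the uncontrolled equation has a unique stationary law (Theorem~\ref{ThErg}), and the Markov chain method converges (Theorem~\ref{ThChain}). For every $\kappa\ge\kappa_1$, where $\kappa_1$ is an absolute constant, there is a strongly well-posed equation with two stationary laws for which no Markov chain approximation yields the correct average costs at all initial segments (Theorem~\ref{ThTwo}). We do not determine the critical value between $\kappa_0$ and $\kappa_1$.

The role of $\kappa$ can be understood as follows. A change of size $\delta$ in the volatility can be detected from one segment if the segment is known up to an error of order $\delta^2\sqrt r/\sigma_0$. At this resolution the diffusion coefficient can react by a change of size $\kappa^{1/4}\delta$. For small $\kappa$, information thus drifts towards ever finer scales. For large $\kappa$ it can travel from fine to coarse scales, but at every scale it is corrupted with a probability that does not tend to zero.

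The positive results use the generalised couplings of \citet{hms} and \citet{ks}. At the exponent $\frac12$ the probability that such a coupling fails does not vanish with the initial distance, so one cannot give up after a failure. We split the probability measure, in the spirit of \citet{nummelin}, and show that the failed part is again close to an approximate solution. The counterexample is a fault-tolerant memory on the half-line of scales. That one-dimensional media can store a bit in spite of noise was discovered by \citet{tsirelson} for rules depending on space and time, and by G\'acs for homogeneous rules, see \citet{gacs}. We borrow the hierarchical majority votes of Tsirelson and of \citet{ls}. Since the equation is autonomous, it also has to produce its own clock from the noise.

Section~\ref{SectProblem} states the assumptions. In Section~\ref{SectCoupling} the coupling is constructed, and in Section~\ref{SectCosts} it is applied to the minimal costs and their discretisation. Section~\ref{SectTwo} contains the counterexample. One Gaussian estimate is proved in the Appendix.

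\section{The control problem}\label{SectProblem}

Let $C_0:=C([-r,0];\R^d)$ carry the supremum norm $\|.\|$, and write $X_t(s):=X(t+s)$, $s\in[-r,0]$, for the segment of a path $X$ at time $t$. Matrices carry the Frobenius norm. Let $\Gamma$ be a compact metric space of control actions. The data are a drift $b:C_0\times\Gamma\to\R^d$, a diffusion coefficient $\sigma:C_0\to\R^{d\times d}$ and a cost rate $k:C_0\times\Gamma\to\R$. We suppose that there are positive constants $K,\sigma_0,L,\eta_*$ such that the following holds for all $\phi,\psi\in C_0$ and $\gamma\in\Gamma$.
\begin{enumerate}\renewcommand{\labelenumi}{(A\arabic{enumi})}
\item Boundedness: $b$, $\sigma$, $k$ are continuous and bounded by $K$.
\item Regularity of drift and costs: $|b(\phi,\gamma)-b(\psi,\gamma)|+|k(\phi,\gamma)-k(\psi,\gamma)|\le K\|\phi-\psi\|^{1/2}$.
\item Ellipticity: $|\sigma(\phi)x|\ge\sigma_0|x|$ for all $x\in\R^d$.
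\item Recurrence: $\langle b(\phi,\gamma),\phi(0)\rangle\le K-|\phi(0)|/K$.
\item Regularity of the diffusion coefficient: $|\sigma(\phi)-\sigma(\psi)|\le L\|\phi-\psi\|^{1/2}$ if $\|\phi-\psi\|\le\eta_*$.
\end{enumerate}
If $\sigma$ is Lipschitz, or H\"older of some order greater than $\frac12$, then $L$ and hence $\kappa$ can be made arbitrarily small by decreasing $\eta_*$. The number $\kappa$ is invariant under rescaling of space and of time.

We use relaxed controls, extending $b$ and $k$ by integration to probability measures on $\Gamma$. An \emph{admissible pair} $(X,u)$ from $\phi\in C_0$ lives on some stochastic basis with a $d$-dimensional Wiener process $W$. It consists of a progressive process $u$ whose values are probability measures on $\Gamma$, and a continuous adapted process $X$ with $X_0=\phi$ and
\begin{equation}\label{EqSDDE}
dX(t)\;=\;b\bigl(X_t,u(t)\bigr)\,dt\;+\;\sigma(X_t)\,dW(t),\qquad t\ge0.
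\end{equation}
Taking infima over all admissible pairs from $\phi$, define
\begin{gather*}
\mathcal S_tf(\phi):=\;\inf\Mean\Bigl(\int_0^tk\bigl(X_s,u(s)\bigr)ds+f(X_t)\Bigr),\qquad V_t:=\;\mathcal S_t0,\\
\lambda(\phi):=\;\inf\;\limsup_{t\to\infty}\frac1t\Mean\int_0^tk\bigl(X_s,u(s)\bigr)ds .
\end{gather*}
We call $\lambda(\phi)$ the \emph{minimal average costs}.

The following facts about controlled martingale problems need only (A1), see \citet[Chapters~6 and~12]{sv} and \citet{ekt}. Admissible pairs exist from every $\phi$. If $\phi^n\to\phi$, then admissible pairs from $\phi^n$ are tight and their limit points are admissible from $\phi$. This remains true if the $n$-th pair belongs to a coefficient $\sigma^n$ and $\sigma^n\to\sigma$ uniformly. Admissible laws are stable under conditioning and concatenation. Consequently, laws attaining $V_t(\phi)$ can be selected measurably in $\phi$, and $V_{s+t}=\mathcal S_sV_t$.

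Let $U(\phi):=\exp(a_0\sqrt{1+|\phi(0)|^2})$ with $a_0>0$ small. By It\^o's formula, (A1) and (A4), every admissible pair from $\phi$ satisfies
\begin{equation}\label{EqLyap}
\Mean U(X_t)\;\le\;e^{-ct}U(\phi)+C,\qquad t\ge0 .
\end{equation}
Here and below, $c$ and $C$ denote positive constants which may change from line to line.

\section{Coupling of solutions}\label{SectCoupling}

Put $T:=2r$. By a \emph{process with drift} $\beta$ we mean a process $X$ on $[-r,T]$ with deterministic initial segment and $dX=\beta\,dt+\alpha\,dW$, where $\beta$ and $\alpha$ are bounded and progressive. It is called \emph{$\delta$-approximate} if $|\alpha(t)-\sigma(X_t)|\le\delta$ for all $t$, and \emph{exact up to} a stopping time $S\le T$ if $\alpha(t)=\sigma(X_t)$ for $t<S$. An \emph{extension} of a stochastic basis is another basis with a measure-preserving map onto the first, under which progressive processes remain progressive. The old Wiener process need not be a Wiener process for the new filtration.

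Up to and including Proposition~\ref{PropCorrect} we suppose in addition that $\sigma$ is Lipschitz. The Lipschitz constant will not enter any estimate.

\begin{lemma}\label{LemTrack}
Let $X$ be a process with drift $\beta$, let $S\le T$ be a stopping time, and let $\delta,\eta>0$. Suppose that $|\alpha(t)-\sigma(\psi)|\le2\delta$ whenever $\|\psi-X_t\|\le\eta$. Then there is a process $Y$ equal to $X$ up to $S$ such that, after $S$,
\[
dY=(\beta+v)\,dt+\sigma(Y_t)\,dW,\qquad v:=\frac{8\delta^2J}{\eta^2-|J|^2},\qquad J:=X-Y .
\]
It satisfies $|J|<\eta$ on $[0,T]$ and $\Mean\bigl(\int_S^T|v|^2dt\,\big|\,\mathcal F_S\bigr)\le64\,\delta^4T/\eta^2$.
\end{lemma}

\begin{proof}
The equation has a strong solution until $z:=J/\eta$ approaches the unit sphere. Let $\Phi(z):=-\log(1-|z|^2)$ and $q:=|z|/(1-|z|^2)$. The Hessian of $\Phi$ has operator norm at most $2+6q^2$. Since $dJ=e\,dW-v\,dt$ with $e:=\alpha-\sigma(Y_t)$ and $|e|\le2\delta$, the drift of $\Phi(z)$ is at most
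\[
\frac{\delta^2}{\eta^2}\bigl(-16q^2+2(2+6q^2)\bigr)\;=\;\frac{4\delta^2}{\eta^2}(1-q^2).
\]
Stop when $|z|$ reaches $1-1/n$. The expectation of $\Phi(z)$ at that time is bounded in $n$, so the sphere is not reached. As $\Phi\ge0=\Phi(z(S))$, we also get $\Mean(\int_S^Tq^2dt\,|\,\mathcal F_S)\le T$. Finally, $|v|=8\delta^2q/\eta$.
\end{proof}

The drift $v$ can be removed by a change of measure. The next lemma writes $\Prb$ as a mixture of the new measure and a remainder, and identifies the dynamics under the remainder. Fix $p:=2^{-8}$.

\begin{lemma}\label{LemSplit}
Let $X$ be a $\delta$-approximate process with drift $\beta$ which is exact up to $S$. Put $D:=128\,p^{-3}\delta^2\sqrt T/\sigma_0$, and suppose that $D\le\eta_*$ and $L\sqrt D\le\delta$. Then on an extension there is a $(6\delta/p)$-approximate process $\tilde X$ with drift $\beta$, exact up to a stopping time $\tilde S\ge S$, such that
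\[
\tilde X=X\ \text{on }[-r,S],\qquad\sup_t|\tilde X(t)-X(t)|\le D,\qquad\Prb(\tilde S<T)\le2p\,\Prb(S<T).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LemTrack} with $\eta:=pD/4$. Put $\theta:=\sigma(Y_t)^{-1}v$, which vanishes up to $S$. Then $\Mean(\int_S^T|\theta|^2dt\,|\,\mathcal F_S)\le m^2$ with $m:=p^2/4$. Let $Z$ be the stochastic exponential of $-\int\theta\cdot dW$, and set
\[
\pi:=(1-p)Z,\qquad a:=\frac{\pi}{1-\pi}.
\]
Let $\tau$ be the first time at which $Z=1+p/2$ or $|\int_0^tJ\,da|=2\eta/p$, and $\tau:=T$ if there is none. Up to $\tau$ we have $\pi\le1-p/2$, hence $1+a\le2/p$, and by It\^o's formula
\begin{equation}\label{EqOdds}
da\;=\;-a(1+a)\,\theta\cdot(dW-a\theta\,dt).
\end{equation}
Conditionally on $\mathcal F_S$, the expectations of $(Z(\tau)-1)^2$ and of $|\int_0^\tau J\,da|$ are therefore at most $4m^2$ and $\eta(4m/p^2+8m^2/p^3)$. By Markov's inequality,
\begin{equation}\label{EqStop}
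\Prb(\tau<T\,|\,\mathcal F_S)\;\le\;16m^2/p^2+2m/p+4m^2/p^2\;\le\;p .
\end{equation}

Extend the space by a coordinate $\iota\in\{0,1\}$ which, given the original sample point, equals $1$ with probability $\pi(\tau)$. Include $\iota$ in the filtration from time zero. Given $\iota=1$ the original space carries the density $Z(\tau)$, and given $\iota=0$ it carries the density $(1-\pi(\tau))/p$. The latter is the stochastic exponential of $\int a\theta\cdot dW$ at $\tau$. By Girsanov's theorem a Wiener process on the extension is given by
\[
\tilde W(t):=W(t)+\int_0^{t\wedge\tau}\theta\,ds\quad\text{if }\iota=1,\qquad
\tilde W(t):=W(t)-\int_0^{t\wedge\tau}a\theta\,ds\quad\text{if }\iota=0 .
\]

On $\{\iota=1\}$ let $\tilde X(t):=X(t)-J(t\wedge\tau)$ and $\tilde S:=\tau$. Up to $\tau$ this process equals $Y$, and $dY=\beta\,dt+\sigma(Y_t)\,d\tilde W$. After $\tau$ it has drift $\beta$ and diffusion matrix $\alpha$, which is within $2\delta$ of $\sigma(\tilde X_t)$.

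On $\{\iota=0\}$ let $\tilde S:=S$ and
\[
\tilde X(t):=\;X(t)+(aJ)(t\wedge\tau)-\int_0^{t\wedge\tau}J\,da .
\]
Then $|\tilde X-X|\le4\eta/p=D$. On $[S,\tau]$, Eq.~\eqref{EqOdds} gives
\[
d\tilde X=dX+a\,dJ+d\langle a,J\rangle
=\beta\,dt+(\alpha+ae)\,dW-\bigl(av+a(1+a)e\theta\bigr)dt .
\]
Since $\alpha\theta=v+e\theta$, the last bracket equals $(\alpha+ae)a\theta$. Hence $d\tilde X=\beta\,dt+(\alpha+ae)\,d\tilde W$ on $[S,\tau]$, while $d\tilde X=\beta\,dt+\alpha\,d\tilde W$ elsewhere. The diffusion matrix differs from $\sigma(\tilde X_t)$ by at most $\delta+4\delta/p+L\sqrt D\le6\delta/p$.

Finally, $\Prb(\iota=0\,|\,\mathcal F_S)=p$, and $\tilde S=T$ on $\{S=T\}$. Together with \eqref{EqStop} this gives the last assertion.
\end{proof}

\begin{prop}\label{PropCorrect}
Assume (A1), (A3), (A5), and let $\sigma$ be Lipschitz. There are absolute constants $c_1,C_1>0$ such that the following holds if $\kappa\le c_1$. For every $\delta$-approximate process $X$ with drift $\beta$ there is, on an extension, a process $Y$ with the same drift and initial segment which is exact up to $T$ and satisfies
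\[
\Mean\Bigl(\eta_*\wedge\sup_{t\le T}|X(t)-Y(t)|\Bigr)^{1/4}\;\le\;C_1\bigl(\delta^2\sqrt r/\sigma_0\bigr)^{1/4}.
\]
\end{prop}

\begin{proof}
The condition $L\sqrt D\le\delta$ of Lemma~\ref{LemSplit} reads $128\sqrt{2\kappa}\le p^3$. It does not involve $\delta$, and it defines $c_1$. Let $\delta_n:=(6/p)^n\delta$, and let $D_n=(6/p)^{2n}D_0$ be the corresponding values of $D$. Let $n_*$ be the first $n$ with $D_n>\eta_*$. Starting from $X^0:=X$ and $S_0:=0$, apply Lemma~\ref{LemSplit} $n_*$ times. We obtain processes $X^n$, exact up to times $S_n$, with
\[
\Prb(S_n<T)\le(2p)^n,\qquad|X^{n+1}-X^n|\le D_n\mathbf 1_{\{S_n<T\}} .
\]
Let $Y$ equal $X^{n_*}$ up to $S_{n_*}$, and continue it as the strong solution with drift $\beta$ and coefficient $\sigma$. The expectation in question is at most $\sum_{n=0}^{n_*}(2p)^nD_n^{1/4}\le2D_0^{1/4}$, because $2p\sqrt{6/p}<\frac12$.
\end{proof}

We now drop the Lipschitz assumption. Define $\sigma^n$ entry by entry through $\sigma^n_{ij}(\phi):=\inf_\psi(\sigma_{ij}(\phi+\psi)+n\|\psi\|)$. These functionals are Lipschitz and converge uniformly to $\sigma$. For large $n$ they are bounded by $dK$ and satisfy (A3) and (A5) with the constants $\sigma_0/2$ and $dL$. Thus Proposition~\ref{PropCorrect} applies to them if $4d^4\kappa\le c_1$.

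Any solution of $dX=\sigma(X_t)\,dW$ is $\sup|\sigma-\sigma^n|$-approximate for $\sigma^n$. Its law on $[-r,T]$ is therefore the limit of the laws of the unique solutions for $\sigma^n$. By conditioning at multiples of $T$ and by Girsanov's theorem, it follows that
\begin{equation}\label{EqUnique}
\text{Eq.~\eqref{EqSDDE} is weakly unique under every measurable feedback control.}
\end{equation}

\begin{prop}\label{PropCouple}
There is $\kappa_0=\kappa_0(d)\in(0,c_1/(4d^4)]$ with the following property. Assume (A1)\,--\,(A5) and $\kappa\le\kappa_0$. Let $\rho(\phi,\psi):=1\wedge(\|\phi-\psi\|/\eta_0)^{1/4}$ with $\eta_0>0$ small enough. Then every admissible pair $(X,u)$ from $\phi$ can be coupled with an admissible pair $(Y,u')$ from $\psi$ in such a way that:
\begin{enumrm}
\item if $\rho(\phi,\psi)<1$, then $\Mean\rho(X_T,Y_T)\le\frac12\rho(\phi,\psi)$, and the expected costs of the two pairs on $[0,T]$ differ by at most $C\rho(\phi,\psi)$;
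\item if $\rho(\phi,\psi)=1$ and $|\phi(0)-\psi(0)|\le R$, then $\Mean\rho(X_T,Y_T)\le1-c_R$, where $c_R>0$ depends only on $R$ and the data.
\end{enumrm}
\end{prop}

\begin{proof}
We construct $(Y,u')$ for the coefficient $\sigma^n$, with constants independent of $n$ and up to errors that vanish as $n\to\infty$. A limit point of the joint laws then has the required properties. The index $n$ and these errors are suppressed.

Let $g:=\psi-\phi$ on $[-r,0]$ and $g(t):=g(0)(1-t/r)^+$ for $t\ge0$. The process $X+g$ starts from $\psi$, has drift $\beta:=b(X_t,u)+g'$, and its segment at $T$ is $X_T$. In both cases we find a process $Y$ close to $X+g$ and a density $Z$ such that $(Y,u)$ is admissible under $Z\Prb$. We then couple $\Prb$ and $Z\Prb$ by placing the measure $(1\wedge Z)\Prb$ on the diagonal, and take $(X,u)$ from the first copy and $(Y,u)$ from the second.

(i) Let $\eps:=\|\phi-\psi\|<\eta_0\le1\wedge\eta_*$. The process $X+g$ is $L\sqrt\eps$-approximate. Proposition~\ref{PropCorrect} yields an exact process $Y$ with drift $\beta$ for which $\Delta:=\eta_*\wedge\sup|X+g-Y|$ satisfies
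\[
\Mean\Delta^{1/4}\;\le\;2C_1\kappa^{1/8}\eps^{1/4}\;\le\;\tfrac14\eps^{1/4},
\]
provided $\kappa_0$ is small. In particular $\Mean\rho(X_T,Y_T)\le\frac14\rho(\phi,\psi)$ under $\Prb$. Let $Z=Z(T)$ be the stochastic exponential of $\int\theta\cdot dW$, where $W$ drives $Y$ and $\theta:=\sigma(Y_t)^{-1}(b(Y_t,u)-\beta)$. By (A1) and (A2), both $|\theta|$ and $|k(X_t,u)-k(Y_t,u)|$ are at most $C(\eps^{1/4}+\Delta^{1/4})$. If $\tau$ is the time at which $Z(.)$ reaches $2$, then Davis' inequality gives
\begin{equation}\label{EqTV}
\Mean|Z-1|=2\Mean(1-Z)^+\le2\Mean|Z(T\wedge\tau)-1|\le C\Mean\Bigl(\int_0^T|\theta|^2dt\Bigr)^{1/2}.
\end{equation}
Hence $\Mean|Z-1|\le C\eps^{1/4}=C\eta_0^{1/4}\rho(\phi,\psi)$, where $C$ does not depend on $\eta_0$. Choosing $\eta_0$ with $C\eta_0^{1/4}\le\frac14$ proves both claims.

(ii) Apply Lemma~\ref{LemTrack} to $X+g$ with $S=0$, $\delta=dK$ and $\eta=\eta_0/16$. Switch $v$ off as soon as $\int|v|^2dt$ reaches four times the bound given there for its mean. With probability at least $\frac34$ this does not happen, and then $\rho(X_T,Y_T)\le\frac12$. The integrand of the Girsanov transformation which changes the drift of $Y$ into $b(Y_t,u)$ has $L^2(0,T)$-norm bounded by a constant depending on $R$. So $Z$ is a probability density and $\Mean|\log Z|$ is bounded. Therefore $\Prb(Z<c)\le\frac14$ for some $c\in(0,1)$ depending on $R$, and the claim holds with $c_R=c/4$.
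\end{proof}

\section{Convergence of the minimal average costs}\label{SectCosts}

\begin{thrm}\label{ThErg}
Assume (A1)\,--\,(A5) and $\kappa\le\kappa_0(d)$. Then there is a number $\bar\lambda$ such that
\[
|V_t(\phi)-\bar\lambda t|\;\le\;C\,U(\phi)\qquad\text{for all }t\ge0,\ \phi\in C_0 .
\]
For every $\phi$ we have $\lambda(\phi)=\bar\lambda$, and the infimum is attained. If $\Gamma$ is a single point, then the segment process has exactly one invariant law $\pi$, and $|\Mean f(X_t)-\int f\,d\pi|\le C_fe^{-ct}U(\phi)$ for every bounded Lipschitz function $f$ on $C_0$.
\end{thrm}

\begin{proof}
We combine $\rho$ and $U$ as in the weak Harris theorem of \citet{hms}. Write $\Sigma:=U(\phi)+U(\psi)$ and $\tilde\rho(\phi,\psi):=\bigl(\rho(\phi,\psi)(1+a\Sigma)\bigr)^{1/2}$, where $a>0$. By \eqref{EqLyap} and the Cauchy--Schwarz inequality there are $q<1$ and $C_2$ such that every coupling of admissible pairs satisfies
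\[
\bigl(\Mean\tilde\rho(X_T,Y_T)\bigr)^2\;\le\;\Mean\rho(X_T,Y_T)\cdot(1+aq\Sigma+aC_2).
\]
Let $\Sigma_0:=2C_2/(1-q)$, and use the coupling of Proposition~\ref{PropCouple}. We bound the ratio of the right hand side to $\tilde\rho(\phi,\psi)^2$. If $\rho(\phi,\psi)<1$, it is at most $\frac12(1+aC_2)$. If $\rho(\phi,\psi)=1$ and $\Sigma\le\Sigma_0$, it is at most $(1-c_R)(1+aC_2)$, with $R$ determined by $\Sigma_0$. In the remaining case it is at most $(1+\frac{1+q}2a\Sigma_0)/(1+a\Sigma_0)$. For small $a$ all three bounds are less than one. Thus $\Mean\tilde\rho(X_T,Y_T)\le\vartheta\tilde\rho(\phi,\psi)$ for some $\vartheta<1$.

Let $[f]$ be the least constant with $|f(\phi)-f(\psi)|\le[f]\,\tilde\rho(\phi,\psi)$. Since $\rho\le\tilde\rho$, we have shown that $[\mathcal S_Tf]\le\vartheta[f]+C$. Hence $\sup_n[V_{nT}]<\infty$. In particular $V_{nT}$ is continuous, and $|V_{nT}(\phi)-V_{nT}(0)|\le CU(\phi)$. Inserting this into $V_{(m+n)T}=\mathcal S_{mT}V_{nT}$ and using \eqref{EqLyap}, we find
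\[
|V_{(m+n)T}(0)-V_{mT}(0)-V_{nT}(0)|\;\le\;C .
\]
A sequence with this property stays within $C$ of a linear one. The first assertion follows, because $V_t$ is Lipschitz in $t$ with constant $K$.

Clearly $\lambda(\phi)\ge\bar\lambda$. Concatenate optimal laws for the horizons $T,2T,3T,\ldots$ By \eqref{EqLyap} the expected costs on the $n$-th piece are $\bar\lambda nT+O(1)$, so the average costs equal $\bar\lambda$.

If $\Gamma$ is a single point, the segment process is Markov and Feller by \eqref{EqUnique}. By \eqref{EqLyap} and the Krylov--Bogolyubov argument it has an invariant law, and every invariant law integrates $U$. Its semigroup satisfies $[P_Tf]\le\vartheta[f]$. This gives the exponential bound, and with it uniqueness.
\end{proof}

We turn to the discretisation. Let $h:=r/M$. An \emph{approximating chain} $\xi$ of degree $M$ takes values in $\sqrt h\,\Z^d$. Its transition probabilities depend on the last $M+1$ states and, measurably, on the current action. Actions are adapted and may be randomised. Let $\bar\xi$ be the linear interpolation with time step $h$. As in \citet{fr} we require \emph{local consistency}: given the past and the action $\gamma$, the increment $\xi(n+1)-\xi(n)$ is bounded by $C\sqrt h$, and its mean and covariance matrix are
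\[
h\,b(\bar\xi_{nh},\gamma)+o(h)\qquad\text{and}\qquad h\,\sigma\sigma^{\mathsf T}(\bar\xi_{nh})+o(h),
\]
uniformly in states and actions. The step costs $h\,k(\bar\xi_{nh},\gamma)$.

For $t\in T\mathbb N$ let $V^M_t(\psi)$ be the minimal expected costs up to time $t$ from an interpolated lattice segment $\psi$. For $\phi\in C_0$ let $\lambda^M(\phi)$ be the minimal average costs per unit time, defined in the same way as $\lambda$, when the chain starts from the rounded values
\begin{equation}\label{EqRound}
\xi(n)=\sqrt h\,\bigl\lfloor\phi(nh)/\sqrt h\bigr\rfloor,\qquad n=-M,\ldots,0 .
\end{equation}

\begin{thrm}\label{ThChain}
Assume (A1)\,--\,(A5) and $\kappa\le\kappa_0(d)$. Then every locally consistent sequence of approximating chains satisfies $\lim_{M\to\infty}\lambda^M(\phi)=\bar\lambda$ for all $\phi\in C_0$.
\end{thrm}

\begin{proof}
Fix $t\in T\mathbb N$. We first show that $V^M_t(\psi^M)\to V_t(\psi)$ whenever lattice segments $\psi^M$ converge to $\psi$, possibly along a subsequence. Under any controls, $\Mean|\bar\xi(s)-\bar\xi(s')|^4\le C|s-s'|^2$ for $s,s'\ge0$ with $|s-s'|\le t$. So the chains and their controls are tight, and by local consistency every limit point solves the martingale problem of an admissible pair. This gives $\liminf V^M_t(\psi^M)\ge V_t(\psi)$.

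Conversely, let $(X,u)$ be admissible from $\psi$. The drift and the costs are linear in $u$. Projecting $u$ onto the filtration of $X$, we may therefore assume that $u(s)=v(s,X)$ for a non-anticipating measurable map $v$. By Lusin's theorem and Dugundji's extension theorem, $v$ is the limit in $ds\otimes\Prb$-measure of continuous non-anticipating maps $v^j$ with values in the probability measures on $\Gamma$. By \eqref{EqTV}, the Girsanov densities which change $v$ into $v^j$ tend to one in $L^1$. Hence the costs under $v^j$ converge to those under $v$. Now let the chain draw its $n$-th action from $v^j(nh,\bar\xi)$. Every limit point solves Eq.~\eqref{EqSDDE} under the feedback $v^j$, and by \eqref{EqUnique} the costs converge to those under $v^j$. Thus $\limsup V^M_t(\psi^M)\le V_t(\psi)$.

Since $V_t$ is continuous, it follows that $V^M_t-V_t\to0$ uniformly over the lattice segments in any compact set. Taylor's formula shows that \eqref{EqLyap} also holds for the chains at grid times, uniformly in the controls and in large $M$. Together with the bound on fourth moments, this makes the laws of the segments $\bar\xi_{nt}$ tight, uniformly in $n\ge1$, in the controls and in large $M$. Theorem~\ref{ThErg} now gives
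\[
\limsup_{M\to\infty}\;\sup\,\bigl|\Mean V^M_t(\bar\xi_{nt})-\bar\lambda t\bigr|\;\le\;C\,U(\phi),
\]
where the supremum is over $n\ge1$ and all controls, and $C$ does not depend on $t$. Under any control the expected costs on $[nt,(n+1)t]$ are at least $\Mean V^M_t(\bar\xi_{nt})$. Under a concatenation of nearly optimal controls they exceed this value by at most one. Hence $\limsup_M|\lambda^M(\phi)-\bar\lambda|\le(CU(\phi)+1)/t$, and we let $t\to\infty$.
\end{proof}

\section{Coexistence of stationary solutions}\label{SectTwo}

Let $\clip(x):=(-1)\vee x\wedge1$. We construct a scalar equation with delay length $50$,
\begin{equation}\label{EqEx}
dX(t)\;=\;-\clip\bigl(X(t)\bigr)\,dt\;+\;\sigma(X_t)\,dW(t),
\end{equation}
in which a sign $v\in\{-1,1\}$ is handed down from arbitrarily fine scales. For a continuous path $X$ let $m(t):=X(t)+\int_0^t\clip(X(s))\,ds$. A \emph{signal} is a quantity of the form $F(t)=F(X_t)$, and $\Lip F$ is its Lipschitz constant with respect to the segment. All signals will be explicit functions of the increments of $m$. Constants in this section are absolute.

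\subsection*{Channels}

Let $\eps>0$ be a small constant, to be fixed in Lemma~\ref{LemRead}, and put
\[
\delta_j:=2^{-j},\qquad\theta_j:=\delta_j^{3/2},\qquad\tau_j:=\eps\,\delta_j^2,\qquad w_j:=j^{-30}.
\]
There is a \emph{channel} for every integer $j\ge j_*$, where $j_*$ is large. Its \emph{carrier} is the rapidly oscillating signal
\begin{gather*}
c_j(t):=\;g_j(t-2-1/j)-g_j(t-2-1/j-2\theta_j),\\
\text{where}\quad g_j(t):=\;\frac1{\theta_j}\int_{t-\theta_j}^t\sin\frac{m(s)-m(s-\theta_j)}{\sqrt{\theta_j}}\,ds .
\end{gather*}
The channel transmits a \emph{command} $f_j$, a signal with values in $[-1,1]$ to be specified below. There is one further command $f_0$, whose carrier is $c_0:=1$, and we set $w_0:=1$. Let $s_j(t)$ be the mean of $f_j$ over $[t-2-w_j,t-2]$. Define $\sigma>0$ by
\begin{equation}\label{EqSigma}
\exp\bigl(-\tfrac12\sigma(X_t)^2\bigr)\;=\;p(t):=\;\frac12+\frac{s_0(t)}8+\sum_{j\ge j_*}\delta_j\,c_j(t)\,s_j(t).
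\end{equation}
The series is at most $\frac1{40}$ in modulus, so $p\in[\frac14,\frac34]$ and $\sigma\in[\frac34,2]$. Moreover, $\sigma(X_t)$ depends only on the path up to time $t-2$. The commands will satisfy
\begin{equation}\label{EqBudget}
\Lip f_0<\infty,\qquad\Lip f_j\le C\,4^j\quad(j\ge j_*).
\end{equation}
As $\Lip c_j\le C\theta_j^{-1/2}$, changing the segment by $\eta$ then changes the series by at most $C\sum_j(2^{-j}\wedge2^j\eta)\le C\sqrt\eta$. Thus \eqref{EqBudget} makes $\sigma$ globally H\"older continuous of order $\frac12$.

A command can be recovered from the fluctuations of the path. For $l\ge j\ge j_*$ and $w\in[w_j,1]$ define the \emph{reading}
\[
R_{j,l,w}(t):=\frac{\int_{t-w}^tc_j\cos D_l\,ds}{\delta_j\max\bigl(\int_{t-w}^tc_j^2\,ds,\ \gamma w\bigr)},\qquad
D_l(t):=\frac{m(t)-2m(t-\tau_l)+m(t-2\tau_l)}{\sqrt{2\tau_l}},
\]
where $\gamma>0$ is the constant of the next lemma. From the definitions,
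\begin{equation}\label{EqLipR}
\Lip R_{j,l,w}\;\le\;C\,2^{j+l}.
\end{equation}
For $i\in\Z$, $l\ge1$ and any carrier $c_j$, including $c_0$, the noise is measured by
\[
\Delta_{j,l}(i):=\sup_{t\in[i,i+1]}\Bigl|\int_i^tc_j\,(\cos D_l-p)\,ds\Bigr| .
\]
A pair $(j,i)$ with $j\ge j_*$ is called a \emph{fault} if $\Delta_{j,j}(i)>\gamma\delta_j/16$.

\begin{lemma}\label{LemRead}
The constants $\gamma$ and $\eps$ can be chosen so that the following holds for all large $j_*$, all commands, and every solution of Eq.~\eqref{EqEx} on the real line.
\begin{enumrm}
\item $\Mean\Delta_{j,l}(i)\le C\,2^{-l}$.
\item Any $n$ given pairs are all faults with probability at most $5000^{-n}$.
\item Let $j\ge j_*$ and $i\in\Z$. Outside an event of probability at most $\delta_j^{1/4}$, all intervals $I\subset[i,i+1]$ satisfy
\[
\int_Ic_j^2\,ds\ge2\gamma|I|-\delta_j^{1/4},\qquad\Bigl|\int_Ic_j\,(p-\delta_jc_js_j)\,ds\Bigr|\le\delta_j^{21/20}.
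\]
\end{enumrm}
\end{lemma}

The proof is given in the Appendix. Cover $[t-w,t]$ by at most two intervals $[i,i+1]$, and suppose that the inequalities in (iii) hold on them. Then $R_{j,l,w}(t)$ differs from a weighted mean of the values of $f_j$ on $[t-2-w-w_j,\,t-2]$ by at most
\begin{equation}\label{EqReadErr}
\bigl(2\delta_j^{21/20}+4\max\nolimits_i\Delta_{j,l}(i)\bigr)\big/(\gamma\delta_jw).
\end{equation}
This allows two uses of a channel. A much finer channel can copy it almost perfectly, by taking $l$ much larger than $j$. A slightly coarser channel is restricted by \eqref{EqBudget} and uses
\[
\hat f_j(t):=\;\clip\bigl(2R_{j,j,1}(t)\bigr).
\]
If $f_j$ equals a sign $v$ on $[t-4,t-2]$ and the covering intervals carry no fault, then the bound \eqref{EqReadErr} is less than $\frac12$, and so $\hat f_j(t)=v$.

The channels are grouped into \emph{stages} $n\ge n_0$, where $n_0$ is large and $j_*:=2^{n_0}$. Write $N:=2^n$. Stage $n$ has \emph{clock channels} of the form $3x+2$ with $N/2<x\le3N/4$. It also has a \emph{data channel} $3x+(n\bmod2)$ for every \emph{site} $x\in(N,4N]$. No channel is assigned twice, and unused channels have command zero. We set
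\[
\ell:=\lceil2\log_2n\rceil,\qquad\Pi:=20\cdot9^\ell\le Cn^7,\qquad\nu:=2\pi/\Pi .
\]

\subsection*{The clock}

Stage $n$ needs a clock of period $\Pi$. We obtain it by storing a long stretch of the driving noise and passing it through a narrow band filter.

The first step is to recover $\zeta(t):=W(t)-W(t-1)$ from the path. Let $\hat p(t)$ be the mean of $\cos D_N$ over $[t-N^{-30},t]$. Let $\Psi$ be a smooth function of compact support which equals $(-2\log p)^{-1/2}$ for $p\in[\frac14,\frac34]$. Put
\[
\hat\zeta(t):=\;\Psi(\hat p(t))B(t)-\int_{t-1}^tB(s)\,d\Psi(\hat p(s)),\qquad B(s):=N\clip\frac{m(s)-m(t-1)}N .
\]
This is a signal with $\Lip\hat\zeta\le CN^{31}2^N$. If no clipping occurs, it equals $\int_{t-1}^t\Psi(\hat p)\,dm$.

Next we build a delay line. Let $H:=\lfloor N^{3/4}/4\rfloor$ and $j_i:=3\bigl(N/2+(i+1)\lfloor N^{1/4}\rfloor\bigr)+2$ for $0\le i<H$. The commands of the clock channels are
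\[
f_{j_0}:=\clip(\hat\zeta/n),\qquad f_{j_{i+1}}:=\clip\bigl(R_{j_i,\,j_{i+1},\,w_{j_i}}\bigr).
\]
They satisfy \eqref{EqBudget}. Notice that the definition is not recursive, since a reading is a function of the path alone. With $G(s):=H^{-1/2}\sin^2(\pi s/2H)\,e^{\mathrm i\nu s}$ define
\[
\hat z(t):=\;n\sum_{i=0}^{H-1}\int_0^2G(2i+s)\,f_{j_i}(t-s)\,ds .
\]

\begin{lemma}\label{LemClock}
Consider a solution on the real line, with the clock commands of stage $n$ as above and all other commands arbitrary. Outside an event of probability at most $CN^{-1/4}$ there is a function $\vartheta$ on $[-400N,N]$ such that, throughout this interval,
\[
|\vartheta'-1|\le\frac1{10\,\Pi},\qquad|\hat z|\ge N^{-5/8},\qquad\Bigl|\frac{\arg\hat z}{\nu}-\vartheta\Bigr|\le\frac1{10}\quad\text{modulo }\Pi .
\]
\end{lemma}

\begin{proof}
Call an event \emph{likely} if its complement has probability at most $C/N$. The bounds below are meant to hold on the time interval $[-500N,N]$.

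Since $|(c_js_j)'|\le C/\theta_j$, we have
\begin{equation}\label{EqTime}
|p(t)-p(t')|\;\le\;C|t-t'|^{2/3}.
\end{equation}
By Lemma~\ref{LemRead}(i) with $j=0$ and Markov's inequality, it is thus likely that $|\hat p-p|\le CN^{-20}$. It is also likely that no clipping occurs in $B$. Then $\hat\zeta(t)-\zeta(t)=\int_{t-1}^t(\sigma\Psi(\hat p)-1)\,dW$. Stop this martingale when its integrand exceeds $CN^{-20}$, and apply Doob's inequality. This shows that $|\hat\zeta-\zeta|\le N^{-10}$ is likely. So is the bound $|W(s)-W(s')|\le n|s-s'|^{1/3}$ for $|s-s'|\le1$, which fails with probability at most $CNe^{-cn^2}$.

We have $j_{i+1}-j_i\ge N^{1/4}$ and $cN^{-30}\le w_{j_i}\le N^{-30}$. By Lemma~\ref{LemRead}(i) and (iii) it is therefore likely that \eqref{EqReadErr} applies to all readings in the delay line and is at most $N^{-10}$. Taking weighted means and clipping do not increase errors. Induction on $i$ now gives
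\[
|f_{j_i}(t)-\zeta(t-2i)/n|\;\le\;C(i+1)N^{-10},\qquad t\in[-450N+3i,\,N].
\]
Hence on $[-400N,N]$ the signal $\hat z$ is within $N^{-8}$ of the complex Gaussian process
\[
z(t):=\int_0^{2H}G(s)\,\zeta(t-s)\,ds .
\]

Write $z(t)=e^{\mathrm i\nu t}y(t)$. In the derivatives of $y$ only the factor $\sin^2$ is differentiated, so the centred Gaussian variables $y'(t)$ and $y''(t)$ have variances at most $CH^{-2}$. As $\sup_{[i,i+1]}|y'|\le|y'(i)|+\int_i^{i+1}|y''|\,ds$, it is likely that $|y'|\le n/H$.

Furthermore, $z(t)$ is a Wiener integral whose kernel is supported on $[0,2H+1]$ and differs from $G\mathbf 1_{[0,2H]}$ by $O(\nu H^{-1/2})$. Since $\nu\to0$ and $\nu H\to\infty$, the covariance matrix of its real and imaginary parts tends to $\frac38$ times the identity. So $\Prb(|z(t)|<3N^{-5/8})\le CN^{-5/4}$. We exclude this event at all integer times, at the cost of probability $CN^{-1/4}$. Then $|z|\ge2N^{-5/8}$ throughout. A continuous branch $\vartheta$ of $\nu^{-1}\arg z$ satisfies $|\vartheta'-1|\le|y'|/(\nu|y|)\le Cn^8N^{-1/8}$. All assertions follow if $n_0$ is large.
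\end{proof}

\subsection*{The code}

The data channels of stage $n$ carry a sign from sites near $7N/2$ to sites near $5N/4$. We first describe the procedure in discrete \emph{steps}.

A \emph{word} consists of $3^\ell$ consecutive cells. For $0\le i\le\ell$ it is divided into \emph{$i$-blocks} of $3^i$ cells. The \emph{vote} of a $0$-block is the value read from its cell, and the vote of an $i$-block is the median of the votes of its three subblocks. A word is born at every step divisible by $9^\ell$, and all its cells then take the value of an input. At age $a$ its first cell occupies the site
\[
x(a):=\;7N/2-a+\sum_{i=1}^\ell3^i\lfloor a/9^i\rfloor .
\]
For $a\ge1$ let $i\le\ell$ be maximal such that $9^i$ divides $a$. At age $a$ each cell takes the vote which its $i$-block had at age $a-1$. Because $x(a)-x(a-1)\ge3^i-2$,
\begin{equation}\label{EqLocal}
\text{a cell at site $x$ reads only sites not greater than $x+1$.}
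\end{equation}

We have $x(a)-x(a+9^\ell)>9^\ell/2$, so different words never overlap. Let $A\le5N$ be the first multiple of $9^\ell$ with $x(A)\le5N/4$. A word exists at the ages $0,\ldots,A-1$, and it stays within $(N,4N]$. The \emph{output} at a given step is the vote, at the preceding step, of the word whose age was then in $[A-9^\ell,A)$. It involves only sites below $3N/2$. All these rules have period $9^\ell$.

An \emph{$i$-box} is an $i$-block of a word together with a range of ages $[q9^i,(q+1)9^i)$, $q\in\Z$. For $i\ge1$ it consists of $27$ boxes of level $i-1$. Suppose that some $0$-boxes are declared \emph{bad}, and that in every other $0$-box a cell holding a sign is read correctly. Call an $i$-box bad if at least two of its $27$ subboxes are bad. We claim:
\begin{equation}\label{EqVote}
\parbox{0.8\textwidth}{if a box is not bad and all its cells hold the sign $v$ at its first age, then the vote of its block is $v$ at each of its ages.}
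\end{equation}
Indeed, two of the three subblocks meet no bad subbox. By induction on the level, such a subblock votes $v$ throughout its first subbox. Its cells are therefore reset to $v$ at the beginning of the next one, and so on. The median of the three votes is thus always $v$.

We now implement the rules in continuous time, one step lasting about $20$ time units. For $e\in\{0,\ldots,\Pi-1\}$ and $z\in\mathbb C$ let
\[
\chi_e(z):=\bigl(1\wedge N^{5/8}|z|\bigr)\bigl(1-\operatorname{dist}(\nu^{-1}\arg z,\;e+\Pi\Z)\bigr)^+,\qquad d_e:=e-20\lfloor e/20\rfloor+8 .
\]
The functions $\chi_e$ have Lipschitz constant at most $N$. Their sum is at most one, with equality if $|z|\ge N^{-5/8}$. The command of the data channel at site $x$ is
\begin{equation}\label{EqCommand}
\sum_e\chi_e\bigl(\hat z(t)\bigr)\,F_{x,e}(t),
\end{equation}
where $F_{x,e}(t)$ is the value which the rules assign to site $x$ at step $\lfloor e/20\rfloor$. Here $\hat f_j(t-d_e)$ serves as the value read from channel $j$, the input is $O_{n+1}(t)$, and $F_{x,e}:=0$ if the site is unoccupied. The \emph{output signal} $O_n$ is defined by the same formula, with the rule for the output in place of the rule for site $x$. Finally, $f_0:=O_{n_0}$.

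Since $O_n$ is built from readings and from $\hat z$ only, there is again no recursion, and no signal looks back more than $50$ time units. Let us check \eqref{EqBudget} for a data channel $j>3N$. The factors $\chi_e(\hat z)$ contribute at most $CN^3\,4^{9N/4}\le C4^j$. Medians are $1$-Lipschitz for the maximum norm, so by \eqref{EqLipR} and \eqref{EqLocal} the votes contribute at most $C4^{j+3}$. In the same way $\Lip O_{n+1}\le C4^{9N}$, and this signal enters only channels with $j\ge21N/2$. The construction of $\sigma$ is complete.

\begin{prop}\label{PropStage}
Consider a solution on the real line for which the commands of stage $n$ are as above, with an arbitrary $[-1,1]$-valued signal as input $O_{n+1}$. The other commands may be arbitrary. Outside an event of probability at most $CN^{-1/4}$ the following holds for $v=\pm1$: if $O_{n+1}=v$ on $[-400N,0]$, then $O_n=v$ on $[-200N,0]$.
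\end{prop}

\begin{proof}
Exclude the exceptional event of Lemma~\ref{LemClock}. Exclude also those of Lemma~\ref{LemRead}(iii) for all data channels of the stage and all $i\in[-500N,N]$. Let $t_\mu$ be the time at which $\vartheta=20\mu$. We say that a cell \emph{holds} $v$ at step $\mu$ if its command equals $v$ on $[t_\mu+2,\,t_{\mu+1}-2]$.

At a time $t$ the weights in \eqref{EqCommand} add up to one. A term with positive weight corresponds, modulo $\Pi$, to an integer $e$ with $|e-\vartheta(t)|\le1.1$. It applies the rule of step $\mu=\lfloor e/20\rfloor$ to readings taken within $1.2$ of the time $t_\mu-8$. These readings see the commands only on $[t_\mu-14,\,t_\mu-8]$. Hence a cell which holds $v$ at step $\mu-1$ is read correctly, unless its channel has a fault on a unit interval meeting $[t_\mu-10.2,\,t_\mu-6.8]$. For $t\in[t_\mu+2,t_{\mu+1}-2]$ all terms with positive weight belong to step $\mu$.

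Consider an $\ell$-box beginning at step $\mu_0$, and let $i_0:=\lfloor t_{\mu_0}\rfloor$. For $1\le q\le9^\ell$ we have $|t_{\mu_0+q}-t_{\mu_0}-20q|\le0.2$. We may therefore declare a $0$-box at step $\mu_0+q-1$ bad if its channel has a fault on one of the six unit intervals in $i_0+20q+[-11,-5]$. Different $0$-boxes involve different pairs $(j,i)$.

By induction on $\ell$, a bad $\ell$-box contains $2^\ell$ bad $0$-boxes forming one of at most $\binom{27}2^{2^\ell-1}$ patterns. For a fixed value of $i_0$ and a fixed range of ages, Lemma~\ref{LemRead}(ii) bounds the probability of this by
\[
(351\cdot6/5000)^{2^\ell}\;\le\;2^{-n^2}.
\]
We exclude these events for all $O(N^2)$ choices of $i_0$ and of the range of ages. In particular, no independence between the clock and the faults is required.

The output at a time in $[-200N,0]$ is a convex combination of votes of words born between the times $-400N$ and $-N$. All their cells held $v$ at birth, and none of their $\ell$-boxes is bad. Applying \eqref{EqVote} to these boxes in turn, we see that all the votes equal $v$.
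\end{proof}

\begin{thrm}\label{ThTwo}
There is an absolute constant $\kappa_1$ with the following property. Let $d\ge1$, and let $r,L,\sigma_0>0$ satisfy $rL^4/\sigma_0^2\ge\kappa_1$. Then there are data fulfilling (A1)\,--\,(A5) with these constants, with $\Gamma$ a single point and with $b$, $k$ Lipschitz functions of the present state, such that:
\begin{enumrm}
\item Eq.~\eqref{EqSDDE} has a pathwise unique strong solution from every initial segment, and the segment process is Feller;
\item there are two ergodic invariant laws with full support in $C_0$, and $\lambda$ takes two different values on two dense subsets of $C_0$;
\item for every sequence of approximating chains started according to \eqref{EqRound}, there is $\phi\in C_0$ such that $\lambda^M(\phi)$ does not converge to $\lambda(\phi)$.
\end{enumrm}
\end{thrm}

\begin{proof}
Let $\kappa_1$ be the value of $\kappa$ for Eq.~\eqref{EqEx}. Rescaling time and space, we can match $r$ and $\sigma_0$, and the H\"older constant is then at most $L$. For $d>1$ we add independent coordinates with drift $-\clip$ and constant volatility. Neither change affects the arguments below, so we treat Eq.~\eqref{EqEx} itself. Assertion (i) follows by the method of steps, since the drift is Lipschitz and $\sigma$ is continuous and ignores the last two time units.

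Choose $n_0$ so large that the probabilities in Proposition~\ref{PropStage} add up to at most $\frac1{10}$. For $n\ge n_0$ and $v=\pm1$ let $\sigma^{n,v}$ arise from $\sigma$ by replacing $O_{n+1}$ with the constant $v$. Only channels $j\ge2^n$ are altered, so $\sigma^{n,v}\to\sigma$ uniformly. The equation with coefficient $\sigma^{n,v}$ is Feller, and by \eqref{EqLyap} it has a stationary solution on the real line. Apply Proposition~\ref{PropStage} to the stages $n,n-1,\ldots,n_0$. With probability at least $\frac9{10}$ we obtain $s_0(0)=v$, and then $v\,(p(0)-\frac12)\ge\frac1{10}$.

These stationary solutions are tight. Letting $n\to\infty$ along a subsequence, we get a stationary solution $X^v$ of Eq.~\eqref{EqEx} for which the same inequality holds with probability at least $\frac9{10}$. By \eqref{EqSigma},
\[
\Mean\sigma(X^{1}_0)^2\;<\;1.2\;<\;1.6\;<\;\Mean\sigma(X^{-1}_0)^2 .
\]
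It\^o's formula gives $\Mean\sigma(X_0)^2=2\Mean\bigl(X(0)\clip X(0)\bigr)$ for every stationary solution. So $X^{1}(0)$ and $X^{-1}(0)$ have different laws, and some bounded Lipschitz function $k$ of the present state has different means under them. By ergodic decomposition there are ergodic invariant laws $\pi^+$, $\pi^-$ under which $k$ has different means $\lambda^+$, $\lambda^-$. By the ergodic theorem and bounded convergence, $\lambda(\phi)=\lambda^\pm$ for $\pi^\pm$-almost all $\phi$.

Given the past up to time $t$, the law of the solution on $[t,t+1]$ is equivalent to that of a Gaussian martingale with volatility in $[\frac34,2]$. This law has full support among the paths starting at $X(t)$, and its marginals after $t$ have no atoms. By iteration, every invariant law has full support in $C_0$ and atomless marginals. Let $\mathcal D^\pm$ be the set of those $\phi$ with $\lambda(\phi)=\lambda^\pm$ for which no value $\phi(nh)$ lies in $\sqrt h\,\Z$, for any degree $M$. Then $\pi^\pm(\mathcal D^\pm)=1$, so both sets are dense. This proves (ii).

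Suppose that $\lambda^M\to\lambda$ pointwise. By \eqref{EqRound}, each $\lambda^M$ is constant near every point of $\mathcal D^+\cup\mathcal D^-$. Choose centres alternately in $\mathcal D^+$ and $\mathcal D^-$. We find degrees $M_1<M_2<\ldots$ and nested closed balls $B_1\supset B_2\supset\ldots$, with radii tending to zero, such that on $B_i$ the function $\lambda^{M_i}$ is within $|\lambda^+-\lambda^-|/3$ of $\lambda^+$ for odd $i$ and of $\lambda^-$ for even $i$. At the common point of the balls $\lambda^M$ does not converge. This contradiction proves (iii).
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{LemRead}]
In this proof the constants do not depend on $\eps\le1$. We use repeatedly that, given $\mathcal F_t$, the volatility and the carriers are known on $[t,t+2]$. On this interval $m$ is therefore conditionally a centred Gaussian process with independent increments.

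(i) Condition on $\mathcal F_i$. For $t\in[i+2\tau_l,i+1]$ the variable $D_l(t)$ is centred Gaussian, and its variance is the mean of $\sigma^2$ over $[t-2\tau_l,t]$. By \eqref{EqSigma} and \eqref{EqTime}, $\Mean(\cos D_l(t)\,|\,\mathcal F_i)=p(t)+O(\tau_l^{2/3})$. Hence $\Delta_{j,l}(i)$ differs by at most $C\tau_l^{2/3}$ from
\[
\tilde\Delta_{j,l}:=\sup_{t\in[i+2\tau_l,\,i+1]}\Bigl|\int_{i+2\tau_l}^tc_j\bigl(\cos D_l-\Mean(\cos D_l\,|\,\mathcal F_i)\bigr)ds\Bigr| .
\]
Cut the range of integration into pieces of length $2\tau_l$. The integrals over the pieces are centred and bounded by $8\tau_l$. Those over the even pieces are independent, and so are those over the odd ones. Doob's inequality gives $\Mean(\tilde\Delta_{j,l}\,|\,\mathcal F_i)\le C\sqrt{\tau_l}$.

(iii) Condition on $\mathcal F_{i-3}$. For $t\in[i,i+1]$ the carrier $c_j(t)$ is an odd function of the increments of $m$ on the interval $t-2-1/j-[0,4\theta_j]$, which lies in $[i-3,i-1]$. For fixed $t$ these intervals are disjoint. So $c_j(t)c_l(t)$ has mean zero if $l\ne j$.

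The two terms of $c_j(t)$ are independent and centred. For a centred Gaussian pair $(Q,Q')$ one has $\Mean(Q'\sin Q)=\Mean(QQ')\exp(-\frac12\Mean Q^2)$. It follows that the covariance of $g_j(s)$ and $(m(s)-m(s-2\theta_j))/\sqrt{\theta_j}$ is bounded below by a positive constant. Consequently $c_j(t)^2$ has mean at least $2\gamma$ for an absolute constant $\gamma>0$. This defines $\gamma$.

Let $l\ge j_*$ with $4j/5\le l\le2j$. For given $t$, the products $c_jc_l(t)$ and $c_jc_l(t')$ are independent unless $t'$ lies in a set of measure at most $C\theta_{j\wedge l}\le C\delta_j^{6/5}$. So $\int_i^tc_jc_l\,ds$ has variance at most $C\delta_j^{6/5}$. Apply Chebyshev's inequality on a grid of mesh $\delta_j^{3/10}$. Outside an event of probability $Cj\delta_j^{3/10}$, all these integrals stay within $C\delta_j^{3/10}$ of their means, for all $t\in[i,i+1]$. The case $l=j$ gives the first inequality.

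For the second one we estimate the terms of $p-\delta_jc_js_j$ separately. If $l\ne j$ is as above, then $|s_l'|\le2/w_l$, and integration by parts yields
\[
\Bigl|\delta_l\int_Ic_jc_ls_l\,ds\Bigr|\;\le\;Cj^{30}\delta_j^{4/5+3/10}.
\]
If $j_*\le l<4j/5$, we use instead that the integral of $c_j$ over any interval is at most $4\theta_j$ in modulus, and that $|(c_ls_l)'|\le C/\theta_l$. This gives the bound $C\delta_l\theta_j/\theta_l=C\delta_j(\delta_j/\delta_l)^{1/2}$, whose sum over $l$ is at most $C\delta_j^{11/10}$. In the same way $\frac12+s_0/8$ contributes at most $C\theta_j$. The terms with $l>2j$ contribute at most $C\delta_j^2$. The total is at most $Cj^{31}\delta_j^{11/10}$, and (iii) follows for large $j_*$.

(ii) Condition on $\mathcal F_i$, and let $F$ be a finite set of channels. Regard
\[
\Xi:=\sum_{j\in F}\tilde\Delta_{j,j}\big/\sqrt{\tau_j}
\]
as a functional of the Wiener process on $[i,i+1]$. By the proof of (i) its mean is at most $C|F|$. Shift the Wiener process by the primitive of a function $g\in L^2(i,i+1)$. Then $D_j$ changes by $\sqrt{\tau_j}\,h_j*(\sigma g)$, where
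\[
h_j(s):=\tau_j^{-1}h(s/\tau_j),\qquad h:=(\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]})/\sqrt2 .
\]
The Fourier transform of $h$ satisfies $|\hat h(\omega)|\le C(|\omega|\wedge|\omega|^{-1})$, so $\sum_j|\hat h(\tau_j\omega)|^2\le C$. By Plancherel's theorem, $\Xi$ changes by at most
\[
2\sum_{j\in F}\|h_j*(\sigma g)\|_{L^2}\;\le\;C\sqrt{|F|}\;\|g\|_{L^2}.
\]

A functional which is $\Lambda$-Lipschitz under such shifts exceeds its mean by $x$ with probability at most $2\exp(-x^2/2\Lambda^2)$ \citep[Section~4.5]{bogachev}. If $(j,i)$ is a fault for every $j\in F$, then $\Xi\ge|F|\bigl(\gamma/(16\sqrt\eps)-C\bigr)$. For small $\eps$ this has conditional probability at most $2\exp(-c|F|/\eps)\le5000^{-|F|}$. Whether $(j,i)$ is a fault is known at time $i+1$, so successive conditioning completes the proof.
\end{proof}

\end{document}
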